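\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\Back}{Back}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\fire}{fire}
\DeclareMathOperator{\ext}{ext}

\title{Minimal feedback arc sets and the minimal keys\\ of two Horn classes in polynomial space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal keys of a pure Horn CNF can be generated with polynomial delay, but the known algorithms store the keys they have found and may therefore need exponential space. We show that this storage is unnecessary for two classes of CNFs.

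We generate the minimal keys in polynomial space, with a delay of $4^q$ times a polynomial, in each of the following cases: at most $q$ variables occur in more than one body or in more than one head of the given implications; or we are given $q$ variables that meet all cyclic dependencies among the clauses whose bodies are not keys. The delay is polynomial when $q$ is logarithmic in the input size.

The first case with $q=0$ contains the minimal feedback arc sets of arbitrary directed graphs. For $n$ vertices and $m$ arcs we generate them with delay $O(n^2(n+m))$ in space $O(n+m)$. The algorithm of Schwikowski and Speckenmeyer has delay $O(nm(n+m))$ and uses exponential space. Whether polynomial delay and polynomial space can be achieved together for all pure Horn CNFs remains open.
\end{abstract}

\section{Introduction}

Let $V$ be a finite set of Boolean variables. A \emph{pure Horn clause} is an implication $A\to v$ with \emph{body} $A\subseteq V$ and \emph{head} $v\in V\setminus A$. A \emph{pure Horn CNF} $\Phi$ is a set of such clauses, and $\|\Phi\|$ denotes the size of the input. A \emph{rule} $B\to H$, where $B\cap H=\emptyset$, abbreviates the clauses $B\to v$ for $v\in H$. Starting from $K\subseteq V$, \emph{forward chaining} repeatedly adds the head of a clause whose body is already present. If it reaches $V$, then $K$ is a \emph{key}. This can be tested in linear time \cite{DG}. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

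When the clauses are the functional dependencies of a database, the minimal keys are its candidate keys. Lucchesi and Osborn \cite{LO} listed them in time polynomial in the input and the output. B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM} gave an algorithm with \emph{polynomial delay}: the time before the first output, between two outputs, and after the last one is polynomial in $\|\Phi\|$. They define a strongly connected directed graph on the minimal keys and traverse it. The traversal remembers the visited keys, and there may be exponentially many. The related algorithm of \cite{ANV} for the $D$-base has the same drawback.

The feedback sets of a directed graph are a classical special case. A \emph{feedback arc set} or \emph{feedback vertex set} is a set of arcs or vertices that meets every directed cycle. Schwikowski and Speckenmeyer \cite{SS} generate the minimal ones with delay $O(nm(n+m))$ and $O(n^2(n+m))$, respectively, again storing all solutions.

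The usual way to save the space is reverse search \cite{AF}, which needs an efficiently computable spanning tree on the solutions. Conte, Grossi, Marino, Uno and Versari \cite{CGMUV} and Brosse, Limouzy and Mary \cite{BLM} construct such trees when the solutions admit a so-called prefix-closed ordering. No suitable ordering is known for keys. In particular, the algorithm of \cite{CGMUV} for maximal acyclic arc sets uses space proportional to the number of solutions. Plain backtracking does not help either: already for acyclic CNFs it is $\mathsf{NP}$-complete to decide whether a variable belongs to a minimal set deriving a given variable \cite{ANV}.

\paragraph{Our results}
We do not settle the problem for all pure Horn CNFs, but we solve it for two classes. Section~\ref{sec:scheme} builds a spanning tree from a list of sets of variables that are treated as known, together with a potential function for each set. Section~\ref{sec:shared} applies this to CNFs with at most $q$ shared variables and obtains delay $4^q\poly(\|\Phi\|)$ in polynomial space (Theorem~\ref{thm:shared}). A direct version generates the minimal feedback arc sets of any directed graph with delay $O(n^2(n+m))$ in linear space (Theorem~\ref{thm:fas}). Section~\ref{sec:acyclic} obtains delay $4^q\poly(\|\Phi\|)$ in polynomial space when $q$ given variables meet all cycles among the clauses whose bodies are not keys (Theorem~\ref{thm:acyclic}). Already for $q=0$ this class contains the key Horn CNFs of \cite{BBCKM}, the acyclic CNFs, and their conjunctions.

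Several ingredients come from earlier work. Enlarging the instance one element at a time goes back to \cite{TIAS,LLR}. Choosing the last vertex before a solution on a canonical path as its parent is from \cite{BLM}. The conservation law in Section~\ref{sec:shared} is that of marked graphs \cite{CHEP}, and Perrot and Pham \cite{PP} used a closely related argument for feedback arc sets of Eulerian digraphs.

\section{Relative Keys and Descent Schemes}
\label{sec:scheme}

We use reverse search in the following form.

\begin{lemma}[Avis and Fukuda \cite{AF}, Uno \cite{Uno}]\label{lem:rs}
Suppose that the root of a finite rooted tree, and the parent, first child and next sibling of any node, can be computed in time $\tau$ and space $\sigma$. Then the nodes can be generated with delay $O(\tau)$ in space $O(\sigma)$.
\end{lemma}
\begin{proof}
Walk through the tree depth first, keeping only the current node and the parity of its depth. Output a node of even depth when entering it and a node of odd depth when leaving it. One of any two consecutive moves produces an output.
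\end{proof}

For $C\subseteq V$, a set $K\subseteq V\setminus C$ is a \emph{$C$-key} if $K\cup C$ is a key. Fix an order of $V$. If $S\cup C$ is a key, then $\red_C(S)$ denotes the minimal $C$-key obtained from $S\setminus C$ by deleting redundant variables in this order. For a minimal $C$-key $K$ we put $\lift_C(K)=\red_\emptyset(K\cup C)$, which is a minimal key.

A nonempty set $O\subseteq V$ is \emph{open} if every clause with its head in $O$ has a body variable in $O$. An inclusionwise minimal open set is a \emph{core}.

\begin{lemma}\label{lem:basic}
Let $C\subseteq V$.
\begin{enumerate}[(a)]
\item A subset of $V\setminus C$ is a $C$-key if and only if it meets every open set, or equivalently every core, that is disjoint from $C$.
\item If $K$ is a minimal $C$-key, then $\lift_C(K)\setminus C=K$.
\item If $K$ is a minimal $C$-key and $x\in K$, then $K-x$ is a minimal $(C+x)$-key.
\end{enumerate}
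\end{lemma}
\begin{proof}
Forward chaining never enters an open set from outside, and the variables it fails to reach form an open set if there are any. This gives (a). The set in (b) is a $C$-key contained in $K$. For (c), a $(C+x)$-key $K_1\subsetneq K-x$ would give the $C$-key $K_1+x\subsetneq K$.
\end{proof}

A \emph{descent scheme of size $M$} consists of a list $C_1,\dots,C_M$ of subsets of $V$ and two polynomial time procedures. The list contains $\emptyset$ and $V$, the number $\log M$ is polynomial in $\|\Phi\|$, and $C_i$ is computable from $i$ in polynomial time. The procedures satisfy the following conditions.
\begin{enumerate}[(D1)]
\item For a listed set $C\ne V$ and a minimal $C$-key $K$, the procedure $\Step(C,K)$ returns a pair $(C',K')$, where $C'$ is listed and $K'$ is a minimal $C'$-key.
\item Either $C\subsetneq C'$, or $C'=C$ and $\varphi_C(K')<\varphi_C(K)$. Here $\varphi_C$ is a function into a linearly ordered set. It need not be computable.
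\item For a listed set $C\neq V$ and a minimal key $L$, the procedure $\Back(C,L)$ returns a family of sets. The family contains every $K$ for which $(C',K')=\Step(C,K)$ satisfies $\lift_{C'}(K')=L$.
\end{enumerate}

\begin{theorem}\label{thm:scheme}
Given a descent scheme of size $M$, the minimal keys of $\Phi$ can be generated with delay $M^2\poly(\|\Phi\|)$ in polynomial space.
\end{theorem}
\begin{proof}
Call an index $i$ \emph{admissible} for a minimal key $L$ if $L\setminus C_i$ is a minimal $C_i$-key and $L=\lift_{C_i}(L\setminus C_i)$. An index of $\emptyset$ is always admissible. Let $i(L)$ be the admissible index for which $(|C_i|,i)$ is lexicographically largest. It can be computed in time $M\poly(\|\Phi\|)$.

We have $C_{i(L)}=V$ exactly for $L=\red_\emptyset(V)$, and this key is the root. For any other minimal key $L$, let $C=C_{i(L)}$ and $(C',K')=\Step(C,L\setminus C)$, and define the parent of $L$ as $p(L)=\lift_{C'}(K')$.

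By Lemma~\ref{lem:basic}(b), every index of $C'$ is admissible for $p(L)$. So the pair $(|C_{i(L)}|,i(L))$ does not decrease when we pass from $L$ to $p(L)$. If it stays the same, then $C'=C$, and (D2) gives
\[
\varphi_C(p(L)\setminus C)<\varphi_C(L\setminus C).
\]
Thus $p$ has no cycles and defines a spanning tree on the minimal keys.

To scan the children of $L'$, go through the indices $i$ with $C_i\ne V$ and the distinct members $K$ of $\Back(C_i,L')$ in a fixed order. Accept $(i,K)$ if $K$ is a minimal $C_i$-key and $L=\lift_{C_i}(K)$ satisfies $i(L)=i$ and $p(L)=L'$. By (D3), each child $L$ is accepted, and only for the pair $(i(L),L\setminus C_{i(L)})$. Since this pair is computable from $L$, the scan can be resumed after $L$ to find its next sibling. There are $M\poly(\|\Phi\|)$ pairs, each tested in time $M\poly(\|\Phi\|)$ and polynomial space. Lemma~\ref{lem:rs} completes the proof.
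\end{proof}

\section{Horn CNFs With Few Shared Variables}
\label{sec:shared}

Let $\Phi$ be given by rules $B_i\to H_i$ for $i=1,\dots,r$. Rule $i$ is a \emph{producer} of the variables in $H_i$. A variable is \emph{shared} if it lies in more than one of the sets $B_i$, or in more than one of the sets $H_i$.

The idea is to push a key forward, replacing the body of a rule by its head, until a prescribed rule can be applied. Each time we must delete redundant variables, which may undo the progress made. A conserved weight shows that this cannot happen forever.

\begin{theorem}\label{thm:shared}
If a pure Horn CNF $\Phi$ is given by rules with at most $q$ shared variables, then its minimal keys can be generated with delay $4^q\poly(\|\Phi\|)$ in polynomial space.
\end{theorem}
\begin{proof}
Let $Q$ be the set of shared variables. We list $V$ and all sets
\[
D\cup H_1\cup\dots\cup H_j\qquad(D\subseteq Q,\ 0\le j\le r).
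\]
Thus $M\le 2^q(r+1)+1$, and by Theorem~\ref{thm:scheme} it suffices to define $\Step$ and $\Back$. Let $C\ne V$ be listed and let $K$ be a minimal $C$-key. All choices below are made by a fixed tie-breaking rule.

\medskip\noindent\emph{Case 1: every $H_i$ is contained in $C$.}
Then $K=V\setminus C$, and we return $(V,\emptyset)$.

\medskip\noindent\emph{Case 2: Case 1 fails, and $K-x$ is a minimal $(C+x)$-key for some $x\in Q\setminus C$.}
Here $x\notin K$ is allowed. We return $(C+x,K-x)$.

\medskip
Assume from now on that neither case applies. Then $K\cap Q=\emptyset$ by Lemma~\ref{lem:basic}(c). Let $v$ be the first rule with $H_v\not\subseteq C$. Note that $C\cup H_v$ is listed.

Let $\Gamma$ be the bipartite digraph on the rules and the variables of $V\setminus C$, with an arc from $x$ to $i$ if $x\in B_i$ and from $i$ to $x$ if $x\in H_i$. Let $\Sigma$ be the strong component of $\Gamma$ containing $v$, and put $B_i^*=B_i\cap\Sigma$ and $H_i^*=H_i\cap\Sigma$. These objects depend only on $C$. We need three observations.

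\smallskip\noindent
(i) \emph{A core $O$ disjoint from $C$ lies in one strong component of $\Gamma$, and all producers of its variables lie in the same component.}

Choose a component $\Sigma_1$ that meets $O$ and is not reachable from any other component meeting $O$. If rule $i$ produces $x\in O\cap\Sigma_1$, then $B_i$ contains some $y\in O$. The path $y,i,x$ shows that $y\in\Sigma_1$, and hence $i\in\Sigma_1$. So $O\cap\Sigma_1$ is open, and it equals $O$ by minimality.

\smallskip\noindent
(ii) \emph{All producers of the variables of $\Sigma$ lie in $\Sigma$.}

Every variable $x\in\Sigma$ has a producer in $\Sigma$. If it has another one outside $\Sigma$, then $x$ is shared, and by (i) it lies in no core disjoint from $C$. By Lemma~\ref{lem:basic}(a), Case 2 would then apply to $x$.

\smallskip\noindent
(iii) \emph{Let $s\in\Sigma$ be a rule with $B_s^*\subseteq K$. For every $y\in K\setminus B_s^*$ there is a core $O_y$ disjoint from $C\cup H_s$ with $O_y\cap K=\{y\}$. In particular, $K\cap H_s=\emptyset$.}

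By minimality of $K$, some core $O_y$ disjoint from $C$ meets $K$ exactly in $y$. If it met $H_s$, it would lie in $\Sigma$ by (i). It would then meet $B_s^*\subseteq K$, giving $y\in B_s^*$, a contradiction. The last assertion follows because $B_s\cap H_s=\emptyset$.

\smallskip
A rule of $\Sigma$ is \emph{special} if it is $v$ or if its set $H^*$ contains a shared variable. A \emph{firing sequence} for $K$ is a sequence $s_1,\dots,s_d$ of distinct rules of $\Sigma$ with
\[
B^*_{s_k}\subseteq K\cup H^*_{s_1}\cup\dots\cup H^*_{s_{k-1}}\qquad(k=1,\dots,d).
\]
Take a firing sequence that cannot be extended, and let $O$ consist of the variables of $\Sigma$ that are neither in $K$ nor produced by the sequence. By (ii), a nonempty $O$ would be open, which is impossible as $K$ is a $C$-key. So the sequence contains all rules of $\Sigma$, including $v$. We may therefore define $d(K)$ as the minimum length of a firing sequence ending in a special rule. Since (ii) is a property of $C$ alone, $d$ is defined for every $C$-key.

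A shortest such sequence can be found in polynomial time. For a special rule $e$, let $P(e)$ be the smallest set of rules that contains $e$ and, with each rule $i$, contains the producers of the unshared variables of $B_i^*\setminus K$. In a shortest sequence only the last rule $e$ is special. Every variable it uses outside $K$ is therefore unshared and has a unique producer. Hence the sequence contains $P(e)$, and its restriction to $P(e)$ is again a firing sequence, so its rules are exactly $P(e)$. It thus suffices to test, by forward chaining, which sets $P(e)$ can be arranged into firing sequences, and to take a smallest one.

Let $s=s_1,\dots,s_d$ be the sequence found. Then $B_s^*\subseteq K$, so (iii) applies to $s$.

\medskip\noindent\emph{Case 3: $d=1$.}
If $s=v$, let $C'=C\cup H_v$. Otherwise let $C'=C+x$ for a shared variable $x\in H_s^*$. We return $(C',K')$ with $K'=\red_{C'}(K)$. The set $C'$ is listed and $C\subsetneq C'\subseteq C\cup H_s$. The cores in (iii) show that $K\setminus B_s^*\subseteq K'$. Consequently
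\begin{equation}\label{eq:three}
K=K'\cup B_s^*.
\end{equation}

\noindent\emph{Case 4: $d>1$.}
Now neither $B_s^*$ nor $H_s^*$ contains a shared variable. We claim that
\[
S=(K\setminus B_s^*)\cup H_s^*
\]
is a $C$-key. Otherwise some core $O$ is disjoint from $S\cup C$. As $O$ meets $K$, it meets $B_s^*$, so $O\subseteq\Sigma$ by (i), and thus $O\cap H_s=\emptyset$. Every producer of a variable of $O$ therefore differs from $s$. Its body avoids the unshared variables of $B_s^*$, and so it meets $O\setminus B_s^*$. At least one such producer exists because $O\subseteq\Sigma$. Hence $O\setminus B_s^*$ is nonempty and open. It is disjoint from $K\cup C$, a contradiction.

We return $(C,K')$ with $K'=\red_C(S)$. By (iii) we have $K\setminus B_s^*\subseteq K'$ and $K\cap H_s^*=\emptyset$, so
\begin{equation}\label{eq:four}
K=(K'\setminus H_s^*)\cup B_s^*.
\end{equation}

Condition (D2) needs proof only in Case 4. Choose a circulation that is positive on all arcs of $\Gamma[\Sigma]$, for instance the sum of one directed cycle through each arc. Let $f(x)>0$ be the flow through the variable $x\in\Sigma$, extend $f$ additively to sets, and put
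\[
\varphi_C(K)=\bigl(f(K\cap\Sigma),\,d(K)\bigr),
\]
ordered lexicographically. The only arc leaving a variable of $B_s^*$ enters $s$, and the only arc entering a variable of $H_s^*$ leaves $s$. Conservation of flow at $s$ gives $f(B_s^*)=f(H_s^*)$, and so $f(S\cap\Sigma)=f(K\cap\Sigma)$. If $K'\ne S$, then a variable of $H_s^*$ was deleted and the first coordinate decreases. If $K'=S$, then $s_2,\dots,s_d$ is a firing sequence for $K'$, because none of these rules uses $B_s^*$. In that case the second coordinate decreases.

Finally, $\Back(C,L)$ tries each of the sets $C$, $C\cup H_v$ and $C+x$ with $x\in Q$ as $C'$, and sets $K'=L\setminus C'$. It returns $V\setminus C$, all sets $K'$ and $K'+x$, and the right-hand sides of \eqref{eq:three} and \eqref{eq:four} for all rules $s\in\Sigma$. If Case 1 holds for $C$, it returns only $V\setminus C$. Condition (D3) follows from Lemma~\ref{lem:basic}(b).
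\end{proof}

\subsection{Feedback Arc Sets}

Let $G$ be a digraph on the vertices $1,\dots,n$ with $m$ arcs. Loops belong to every feedback arc set, so we assume there are none. Take the arcs as variables, and for each vertex $v$ take the rule $\In(v)\to\Out(v)$ from its entering arcs to its leaving arcs. The keys are the feedback arc sets, and no variable is shared. Theorem~\ref{thm:shared} thus gives polynomial delay in polynomial space. We now give a self-contained version with better bounds.

\begin{theorem}\label{thm:fas}
The minimal feedback arc sets of a digraph with $n$ vertices and $m$ arcs can be generated with delay $O(n^2(n+m))$ in space $O(n+m)$.
\end{theorem}

We generate their complements, the maximal acyclic arc sets, which we simply call \emph{maximal}. For an arc set $X$ and a vertex $v$, we write $X-v$ for the arcs of $X$ not incident with $v$.

\begin{lemma}\label{lem:ext}
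Let $v$ be a vertex of a digraph $H$.
\begin{enumerate}[(a)]
\item Let $Y$ be maximal in $H-v$. Exactly one maximal set $Y^{\uparrow v}$ of $H$ contains $Y\cup\Out(v)$, and exactly one maximal set $Y^{\downarrow v}$ contains $Y\cup\In(v)$. Both are computable in linear time, and both restrict to $Y$ on $H-v$.
\item If $X$ is maximal in $H$ and has no arc entering $v$, then $X-v$ is maximal in $H-v$ and $X=(X-v)\cup\Out(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Y\cup\Out(v)$ is acyclic, and only arcs entering $v$ can be added to it. A cycle uses at most one such arc. So the only completion adds all arcs $(u,v)$ for which $u$ is not reachable from $v$ in $Y\cup\Out(v)$. The other half of (a) is symmetric. In (b), no cycle closed by an arc of $H-v$ passes through $v$, and an arc leaving $v$ closes no cycle.
\end{proof}

A maximal set $X$ of $H$ is \emph{$v$-reduced} if $\Out(v)\subseteq X$ and $X-v$ is maximal in $H-v$. In that case $X=(X-v)^{\uparrow v}$.

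Let $A(X)$ be the set of vertices other than $v$ that have a path to $v$ in $X$. If $X$ is not $v$-reduced, then $A(X)\neq\emptyset$ by Lemma~\ref{lem:ext}(b). As $X$ is acyclic, some vertex of $A(X)$ has no entering arc in $X$. Let $s=s(X)$ be the smallest such vertex, and put
\[
\fire(X)=(X-s)^{\downarrow s}.
\]
This is well defined by Lemma~\ref{lem:ext}(b).

\begin{lemma}\label{lem:fire}
If $H$ is strongly connected, then repeated application of $\fire$ leads from any maximal set to a $v$-reduced one.
\end{lemma}
\begin{proof}
Let $f$ be a circulation that is positive on every arc of $H$. We have $X=(X-s)\cup\Out(s)$ and $\fire(X)\supseteq(X-s)\cup\In(s)$. Hence $f(\fire(X))\ge f(X)$. If equality holds, then no arc of $\fire(X)$ leaves $s$, so $A(\fire(X))\subseteq A(X)\setminus\{s\}$. The pair $(f(X),-|A(X)|)$ therefore increases lexicographically at each step.
\end{proof}

\begin{lemma}\label{lem:dom}
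Let $Y$ be an acyclic arc set of a subgraph $H$ of $G$. The set of vertices $s$ for which $Y-s$ is maximal in $H-s$ can be computed in time $O(n(n+m))$ and space $O(n+m)$.
\end{lemma}
\begin{proof}
An arc $(a,b)$ of $H$ outside $Y$ rules out $s\notin\{a,b\}$ exactly when $Y$ has no path from $b$ to $a$ avoiding $s$. For each vertex $b$ in turn, compute the dominator tree of $Y$ rooted at $b$ in linear time \cite{BGKRTW}. Its path from $b$ to a reachable vertex $a$ consists of the vertices common to all $b$--$a$ paths in $Y$.

If $a$ is reachable, the arc $(a,b)$ rules out the inner vertices of this tree path. For a fixed $b$ these vertices are marked in linear time, by climbing the tree and stopping at vertices already visited. If $a$ is not reachable, the arc rules out every vertex except $a$ and $b$. We handle these arcs by comparing their total number with their number at each vertex.
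\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fas}]
Let $G_j$ be the subgraph induced by $1,\dots,j$, and let $H_j$ be the strong component of $G_j$ containing $j$. For an arc set $X$, let $X_j$ be its restriction to $G_j$. A maximal set of $G_j$ consists of all arcs between different strong components and of a maximal set of each component. It is $j$-reduced if and only if its part in $H_j$ is $j$-reduced in $H_j$. We let $\fire$ act on this part, with $v=j$, and leave the other arcs unchanged. For a maximal set $Y$ of $G_j$, let $\ext_j(Y)$ be the maximal set of $G$ obtained by applying $\uparrow\!(j+1),\dots,\uparrow\! n$ in turn.

Let $X$ be maximal in $G$. For $j=n,n-1,\dots$, test whether $X_j$ is $j$-reduced in $G_j$. As long as the answer is yes, $X_{j-1}$ is maximal in $G_{j-1}$ and the next test makes sense. Let $\lambda(X)$ be the first $j$ for which the answer is no, and let $\lambda(X)=0$ if there is none. Then $X=\ext_j(X_j)$ for all $j\geq\lambda(X)$. Exactly one maximal set has $\lambda=0$, namely $\ext_0(\emptyset)$, and this is the root. For $j=\lambda(X)>0$ we define
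\[
p(X)=\ext_j(\fire(X_j)).
\]
We have $\lambda(p(X))\le j$, and by Lemma~\ref{lem:fire} the value of $\lambda$ drops after finitely many applications of $p$. So $p$ defines a spanning tree. A maximality test needs at most $n$ graph searches, hence $\lambda(X)$ and $p(X)$ are computable in time $O(n^2(n+m))$.

It remains to scan the children of a maximal set $X'$. A child $X$ determines $j=\lambda(X)\ge\max\{1,\lambda(X')\}$ and the vertex $s\neq j$ of $H=H_j$ used by $\fire$. Conversely, $(j,s)$ determines the child. Indeed, let $Y$ be the part of $X'_j$ in $H$. By Lemma~\ref{lem:ext}, the part of $X_j$ in $H$ must be
\[
Z=(Y-s)\cup\Out(s),
\]
where $\In$ and $\Out$ refer to $H$. The rest of $X_j$ agrees with $X'_j$. The pair $(j,s)$ yields a child if and only if the following hold:
\begin{enumerate}[(1)]
\item $Y-s$ is maximal in $H-s$;
\item every arc of $\In(s)$ belongs to $Y$ and closes a cycle with $Z$;
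\item $s$ is the smallest vertex of $A(Z)$ with no entering arc in $Z$;
\item $Z$ is not $j$-reduced in $H$.
\end{enumerate}
Here (1) and (2) say exactly that $Z$ is maximal and $(Z-s)^{\downarrow s}=Y$.

For fixed $j$, Lemma~\ref{lem:dom} decides (1) for all $s$ at once. Conditions (2) and (3) take linear time for each $s$. For (4), recall that no arc of $Z$ enters $s$. Hence $Z$ is $j$-reduced exactly when all of the following hold:
\begin{itemize}
\item $\Out(j)\subseteq Z$;
\item every arc of $H-j$ entering $s$ closes a cycle with $Z-j$;
\item $(Y-j)-s$ is maximal in $(H-j)-s$.
\end{itemize}
The first two tests take linear time for each $s$. The third is decided for all $s$ by Lemma~\ref{lem:dom}, applied to $Y-j$ and $H-j$.

Each $j$ thus costs $O(n(n+m))$ time. Scanning the pairs $(j,s)$ lexicographically, we find the first child or the next sibling in time $O(n^2(n+m))$ and space $O(n+m)$. The theorem follows from Lemma~\ref{lem:rs}.
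\end{proof}

\section{Almost Acyclic Horn CNFs}
\label{sec:acyclic}

The \emph{dependency graph} of a set of clauses has an arc from $a$ to $v$ for every clause $A\to v$ and every $a\in A$. In this section any number of variables may be shared. We start with a constructive form of the strong connectivity argument of \cite{BBCKM}.

\begin{lemma}\label{lem:pred}
Given $C\subseteq V$ and a minimal $C$-key $K$, we can decide in polynomial time whether $K$ is the only minimal $C$-key. If it is not, we can find in polynomial time a minimal $C$-key $K'$ and a clause $A\to v$ with $v\in K'$ and $K=\red_C((K'-v)\cup A)$.
\end{lemma}
\begin{proof}
Another minimal $C$-key exists if and only if $V-x$ is a key for some $x\in K$. In that case $K_0=\red_C(V-x)$ is one.

Let forward chaining from $K\cup C$ derive the remaining variables in the order $u_1,u_2,\dots$, using the clauses $A_j\to u_j$. As long as $K_i\ne K$, minimality of $K$ implies that $K_i$ contains some $u_j$. Take the largest such $j$ and put $K_{i+1}=\red_C((K_i-u_j)\cup A_j)$. This is well defined because $A_j$ derives $u_j$. Since $A_j\subseteq K\cup C\cup\{u_1,\dots,u_{j-1}\}$, the largest index decreases. So we reach $K$ in at most $|V|$ steps, and the last step gives $K'$ and the clause.
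\end{proof}

\begin{theorem}\label{thm:acyclic}
Let $\Phi$ be a pure Horn CNF, and let $\Psi$ consist of its clauses whose bodies are not keys of $\Phi$. Given a set $Q$ of $q$ variables meeting every directed cycle of the dependency graph of $\Psi$, the minimal keys of $\Phi$ can be generated with delay $4^q\poly(\|\Phi\|)$ in polynomial space.
\end{theorem}
\begin{proof}
Suppose first that $Q$ meets all cycles of the dependency graph of $\Phi$ itself. Number the variables of $V\setminus Q$ by $\pi(u)=1,2,\dots$ so that every arc between them goes from a smaller to a larger number. Put
\[
w(K)=\sum_{u\in K\setminus Q}2^{\pi(u)}.
\]
We list $V$ and all subsets of $Q$, and we take $\varphi_C=-w$.

If $K$ is the only minimal $C$-key, then $\Step(C,K)=(V,\emptyset)$. Otherwise let $K'$ and $A\to v$ be given by Lemma~\ref{lem:pred}. If $v\in Q$, we return $(C+v,K'-v)$, which is valid by Lemma~\ref{lem:basic}(c). If $v\notin Q$, we return $(C,K')$. In this last case all variables of $A\setminus Q$ have smaller numbers than $v$, so
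\[
w(K)\le w(K')-2^{\pi(v)}+w(A)<w(K').
\]
This proves (D1) and (D2).

The procedure $\Back(C,L)$ returns $\red_C(V)$ and, for each clause $A\to v$, the set
\[
\red_C\bigl((L\setminus(C+v))\cup A\bigr).
\]
Whenever $\Step$ uses Lemma~\ref{lem:pred} and $L$ is the lift of its result, we have $L\setminus(C+v)=K'-v$ by Lemma~\ref{lem:basic}(b). So (D3) holds, and Theorem~\ref{thm:scheme} applies with $M=2^q+1$.

In the general case, introduce a new variable $t$. Let $\Phi'$ consist of $\Psi$, the clauses $t\to u$ for $u\in V$, the clause $V\to t$, and the clause $A\to t$ for every body $A$ of $\Phi$ that is a key. A set $K\subseteq V$ is a key of $\Phi'$ exactly when its closure under $\Psi$ is $V$ or contains such a body. This condition implies that $K$ is a key of $\Phi$. Conversely, if the closure contains no such body, then it is closed under $\Phi$, so it equals $V$ when $K$ is a key of $\Phi$.

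Thus $\Phi'$ has the same minimal keys as $\Phi$, apart from possibly $\{t\}$. The set $Q+t$ meets all cycles of its dependency graph. We apply the first part to $\Phi'$ and omit $\{t\}$ from the output.
\end{proof}

Boros, Crama and Hammer \cite{BCH} generate the prime implicates of any Horn CNF in time polynomial in the input and the output. For almost acyclic pure Horn CNFs we can avoid storing them.

\begin{corollary}
Given a pure Horn CNF $\Phi$ and $q$ variables meeting all cycles of its dependency graph, the prime implicates of $\Phi$ can be generated with delay $4^q\poly(\|\Phi\|)$ in polynomial space.
\end{corollary}
\begin{proof}
The prime implicates are the clauses $A\to x$ in which $A\subseteq V-x$ is a minimal set deriving $x$. For fixed $x$, these sets are the minimal keys other than $\{x\}$ of $\Phi\wedge\bigwedge_{u\ne x}(x\to u)$. The body of the added clauses is a key, so Theorem~\ref{thm:acyclic} applies. We treat the variables $x$ one after another.
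\end{proof}

\begin{corollary}
Given a digraph $G$ and a feedback vertex set of size $q$, all minimal feedback vertex sets of $G$, of any size, can be generated with delay $4^q\poly(n,m)$ in polynomial space.
\end{corollary}
\begin{proof}
For every vertex $v$ without a loop, take the clause with head $v$ whose body is the set of in-neighbors of $v$. The keys are the feedback vertex sets, and the dependency graph is a subgraph of $G$.
\end{proof}

\section{Conclusions}

We generated minimal keys with polynomial delay in polynomial space for CNFs with logarithmically many shared variables. We did the same when logarithmically many given variables meet all cycles among the clauses whose bodies are not keys. For minimal feedback arc sets of arbitrary digraphs, the method reduces the space of \cite{SS} from exponential to linear and its delay from $O(nm(n+m))$ to $O(n^2(n+m))$.

These results fall short of the general problem. Both proofs record which of $q$ exceptional variables have been reached, and we do not know how to avoid the resulting exponential dependence on $q$. Polynomial delay together with polynomial space remains open for arbitrary pure Horn CNFs. It is open in particular for minimal feedback vertex sets of arbitrary digraphs, and for the minimal target sets with constant thresholds studied in \cite{BBCKM}.

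\end{document}
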